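\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Span}{span}

\begin{document}

\title{Closed Forms for the Spectral Density of Spherical Matrix Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The spectral density of the $N\times N$ spherical (fixed trace) unitary ensemble is given by an algebraic formula. We determine how far this extends to the spherical $\beta$-ensembles with $\beta>0$. Let $q$ be the denominator of $\beta/2$, with $q=\infty$ for irrational $\beta$. For $N\ge2$, the density of the ensemble of radius $r$ fails to be analytic exactly at the points $\pm r/\sqrt k$ with $1\le k\le\min(N,q)$. For $N\ge3$, it is piecewise expressible by algebraic functions, exponentials and indefinite integrals if and only if either $\beta$ is an integer, or $3\le q\le6$ and $(q,\,N\bmod 2q)$ is one of eleven explicit pairs. Again for $N\ge3$, it is piecewise algebraic if and only if $\beta$ is even, or $\beta$ is odd and $4\nmid N$, or $q=3$ and $N\equiv1,2\pmod 6$.
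\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Exact formulas at finite matrix size underlie much of random matrix theory. The densities of the classical Gaussian ensembles, for instance, can be written in terms of Hermite functions and their integrals \cite{Meh}. For other values of the Dyson index $\beta$, such formulas are largely replaced by differential equations \cite{FR,RF}. It is natural to ask whether closed forms are missing because they have not been found or because they do not exist.

We answer this for the \emph{spherical} or \emph{fixed trace} ensembles, in which a self-adjoint matrix is drawn uniformly from a sphere in the Frobenius norm. Much is known about their large $N$ behavior \cite{GG,LZ,ZLQ}. At finite $N$, the density was computed for $\beta=2$ by Akemann, Cicuta, Molinari and Vernizzi \cite{ACMV}, and for $\beta=1,2$ by Delannay and Le Ca\"er \cite{DC}, who later introduced the ensembles with general $\beta$ \cite{CD}. Kopp and Miller \cite[Theorem 1.5]{KM} used moments to obtain the unitary density in the form
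\begin{equation}\label{eq:KM}
f(x,S_2(N,r))\ =\ \frac1r\,p_N\Big(\frac xr\Big)\Big(1-\frac{x^2}{r^2}\Big)^{(N^2-2N-1)/2},
\end{equation}
where $p_N$ is a polynomial.

This function is analytic inside its support, it is algebraic, and in particular it is a closed form. For each of these three properties we find all pairs $(\beta,N)$ with $N\ge3$ for which it persists. \emph{The answers depend on $\beta$ only through the denominator of $\beta/2$.}

\subsection{Definitions}

Throughout, $\beta>0$ and $N\ge2$. Put $\kappa=\beta/2$. If $\kappa$ is rational, write $\kappa=p/q$ in lowest terms; otherwise put $q=\infty$. Thus $q=1$ for even $\beta$ and $q=2$ for odd $\beta$. Set
\begin{equation}\label{eq:nu}
K=\min(N,q),\qquad n_k=k+\kappa k(k-1),\qquad n=n_N,\qquad \nu_k=n_k-1+\frac{n_{N-k}}2 .
\end{equation}
Note that $\nu_k>0$ for $1\le k\le N$. We write $\Delta(\lambda)=\prod_{i<j}(\lambda_j-\lambda_i)$.

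\begin{defn}[Spherical ensembles]
The \textbf{spherical $\beta$-ensemble} $S_\beta(N,r)$ is the probability measure on $\{\lambda\in\R^N:|\lambda|=r\}$ with density proportional to $|\Delta(\lambda)|^\beta$. Its \textbf{spectral density} $f(x,S_\beta(N,r))$ is the density of the coordinate $\lambda_1$.
\end{defn}

For $\beta=1,2,4$ this is the law of the unordered eigenvalues of the spherical orthogonal, unitary and symplectic ensembles \cite[Theorem 1.3]{KM}.

\begin{defn}[Closed forms]
An analytic function on an interval is \textbf{Liouvillian} if it lies in a differential field obtained from $\C(x)$ in finitely many steps, each adjoining an algebraic element, an indefinite integral, or the exponential of an indefinite integral.
\end{defn}

This class is generous. It contains all elementary functions, as well as error functions, incomplete beta and elliptic integrals, and iterated integrals of these.

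\subsection{Results}

The $k$th largest eigenvalue is at most $r/\sqrt k$, so one expects a singularity at each of these $N$ points. For rational $\beta$, all but the first $q$ of them cancel.

\begin{thm}\label{thm:sing}
Let $\beta>0$ and $N\ge2$. The function $f(x)=f(x,S_\beta(N,r))$ is real analytic on $\R$ except at the points $x_0=\pm r/\sqrt k$ with $1\le k\le K$. Near such a point,
\begin{equation}\label{eq:local}
f(x_0+y)\ =\ \begin{cases}
\varphi_0(y)+|y|^{\nu_k-1}\big(\varphi_1(y)\sgn y+\varphi_2(y)\big)&\text{if }\nu_k\notin\Z,\\
\varphi_0(y)+y^{\nu_k-1}\big(\varphi_1(y)\sgn y+\varphi_2(y)\log|y|\big)&\text{if }\nu_k\in\Z,
\end{cases}
\end{equation}
where the $\varphi_j$ are analytic and $(\varphi_1(0),\varphi_2(0))\ne(0,0)$. In particular, $f$ is analytic on $(-r,r)$ if and only if $\beta$ is an even integer.
\end{thm}

The singular points cut $(-r,r)$ into $2K-1$ open intervals. We call the restrictions of $f$ to these intervals its \textbf{pieces}. Our main result decides when they have closed forms.

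\begin{thm}\label{thm:closed}
Let $\beta>0$ and $N\ge3$. Every piece of $f(x,S_\beta(N,r))$ is Liouvillian in the following cases:
\begin{equation}\label{eq:list}
\begin{array}{ll}
q\le2,&\text{all }N;\\
q=3,&N\not\equiv5\pmod 6;\\
q=4,&N\equiv0,1,2,5\pmod 8;\\
q=5,&N\equiv6\pmod{10};\\
q=6,&N\equiv9\pmod{12}.
\end{array}
\end{equation}
In every other case, the piece on $(r/\sqrt2,r)$ is not Liouvillian.
\end{thm}

Algebraic formulas such as \eqref{eq:KM} are rarer. They fail already for the orthogonal ensemble when $4\mid N$, but they do occur for some fractional $\beta$.

\begin{thm}\label{thm:alg}
Let $\beta>0$ and $N\ge3$. Every piece of $f(x,S_\beta(N,r))$ is algebraic if and only if $q=1$, or $q=2$ and $4\nmid N$, or $q=3$ and $N\equiv1,2\pmod 6$.
\end{thm}

We prove these theorems by showing that the pieces span a $K$-dimensional space on which analytic continuation acts by explicit complex reflections. Several of the tools are classical. Lemma \ref{lem:system} is a Gaussian form of the differential systems of Davis \cite{Da} and Forrester and Rains \cite{FR}; the latter also study connection matrices for the Jacobi weight. The counting of phases in Lemma \ref{lem:asymp} follows Dotsenko and Fateev \cite{DF}. The passage to a Fuchsian system by Laplace transform is that of Balser, Jurkat and Lutz \cite{BJL}, and the recovery of reflections from their product goes back to Killing and Coxeter (see \cite{Bo}). Our lists are analogues of Schwarz's list of algebraic hypergeometric functions, and we use reflection groups in the manner of Beukers and Heckman \cite{BH}.

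We compute the monodromy in \S\ref{sec:prelim}. The three theorems are proved in \S\ref{sec:sing}, \S\ref{sec:closed} and \S\ref{sec:alg}, and \S\ref{sec:examples} gives examples.

\section{Preliminary Lemmas}\label{sec:prelim}

\noindent
By scaling we take $r=1$. Since $f$ is even, it is determined by the function $g$ defined by
\begin{equation}\label{eq:g}
f(x)\ =\ x^{n-3}g(x^{-2})\qquad(x>0).
\end{equation}
Thus $g(s)=0$ for $s<1$. We first relate $g$ to Gaussian integrals. For real $x$ and $t\in\R^{N-1}$ put $w=|\Delta(x,t)|^\beta e^{-(x^2+|t|^2)/2}$. For $0\le a\le N-1$, let $D_a(x)$ be the set of $t_1<\dots<t_{N-1}$ with exactly $a$ coordinates greater than $x$, and set
\[
I_a(x)\ =\ \int_{D_a(x)}w\,dt .
\]
Using $t_l-x$ as the variables of integration shows that $I_a$ extends to an entire function. Let $\cV$ be the span of the $I_a$. The involution $(\Pi F)(x)=F(-x)$ sends $I_a$ to $I_{N-1-a}$.

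\begin{lem}\label{lem:laplace}
There is a constant $C_0>0$ such that, for $\operatorname{Re}z>0$,
\[
\int_1^\infty e^{-zs}g(s)\,ds\ =\ C_0\,z^{-(n-1)/2}\sum_aI_a(\sqrt{2z}).
\]
\end{lem}

\begin{proof}
Consider the law on $\R^N$ with density proportional to $|\Delta(\lambda)|^\beta e^{-|\lambda|^2/2}$. Its first coordinate has density proportional to $\sum_aI_a$. Its direction has law $S_\beta(N,1)$ and is independent of its length $R$, whose density is proportional to $R^{n-1}e^{-R^2/2}$. For $x>0$, therefore, $\sum_aI_a(x)$ is a constant multiple of $\int_x^\infty f(x/R)R^{n-2}e^{-R^2/2}\,dR$. Substitute $R=x\sqrt s$ and $z=x^2/2$, and continue analytically in $z$.
\end{proof}

\begin{lem}\label{lem:system}
Every $F\in\cV$ is the first component $F_1$ of a unique solution of
\begin{equation}\label{eq:system}
F_k'\ =\ \kappa k(k+1)F_{k+1}-kxF_k+(N-k+1)F_{k-1}\qquad(1\le k\le N),
\end{equation}
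where $F_0=F_{N+1}=0$. If $F$ vanishes at $0$ to order at least $N$, then $F=0$.
\end{lem}

\begin{proof}
Let $\sigma_j$ be the $j$th elementary symmetric polynomial in the variables $y_l=1/(x-t_l)$, and let $\sigma_j^{(l)}$ be the same with $y_l$ omitted. For $F=I_a$ take $F_k=\int_{D_a(x)}\sigma_{k-1}w\,dt$. All integrals in this proof converge absolutely, since each term involves reciprocals of linearly independent differences, each of which occurs in $w$ to the power $\beta$.

Put $j=k-1$. Differentiating with the $t_l-x$ held fixed gives
\[
F_k'\ =\ -\int\Big(x+\sum_lt_l\Big)\sigma_jw\,dt .
\]
As $\sigma_j^{(l)}$ does not depend on $t_l$ and $w$ vanishes on the boundary, $\sum_l\int\sigma_j^{(l)}\partial_{t_l}w\,dt=0$. We evaluate this with the identities
\begin{gather*}
\sum_lt_l\sigma_j^{(l)}=\Big(\sum_lt_l-jx\Big)\sigma_j+(N-j)\sigma_{j-1},\\
\sum_ly_l\sigma_j^{(l)}=(j+1)\sigma_{j+1},\qquad
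\sum_{l<m}\frac{\sigma_j^{(l)}-\sigma_j^{(m)}}{t_l-t_m}=-\binom{j+1}2\sigma_{j+1}.
\end{gather*}
The result is $\int(\sum_lt_l)\sigma_jw\,dt=jxF_k-(N-j)F_{k-1}-\kappa k(k+1)F_{k+1}$, and \eqref{eq:system} follows.

The system expresses $F_k$ through $F_1,\dots,F_1^{(k-1)}$ with polynomial coefficients. This gives uniqueness. It also shows that a zero of order $N$ forces $F_k(0)=0$ for all $k$, and hence $F=0$.
\end{proof}

We next find a basis of $\cV$ with simple behavior at infinity. Put $\omega=e^{2\pi i\kappa}$, and let a power series $\sum v_aX^a$ stand for the function $\sum_{a<N}v_aI_a$. Define
\begin{equation}\label{eq:R}
R_k\ =\ \frac{X^{k-1}}{\prod_{l=1}^k(1-\omega^lX)},\qquad c_k\ =\ \prod_{l=1}^{k-1}(1-\omega^l)\qquad(1\le k\le N).
\end{equation}
Note that $c_k\ne0$ exactly when $k\le K$.

\begin{lem}\label{lem:asymp}
We have $\sum_aI_a=\sum_{k\le K}c_kR_k$. As $x\to\infty$ in closed subsectors of $0<\arg x<\pi/2$, there is an asymptotic expansion
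\begin{equation}\label{eq:asymp}
R_k(x)\ \sim\ e^{-kx^2/2}\,x^{\beta k(N-k)-n_k+1}\sum_{j\ge0}a_{k,j}x^{-2j},\qquad a_{k,0}>0 .
\end{equation}
No nontrivial combination of the $R_k$ decays faster than every power of $x$ along $\arg x=\pi/4$. In particular, the $R_k$ form a basis of $\cV$, and so do the $I_a$.
\end{lem}

\begin{proof}
Let $Q_k=c_kX^{k-1}/\big((1-X)\prod_{l<k}(1-\omega^lX)\big)$. Then $Q_k-Q_{k+1}=c_kR_k$ and $Q_1=1/(1-X)$. Summing modulo $X^N$ gives the first claim.

For $\operatorname{Im}x\ge0$ consider
\begin{equation}\label{eq:contour}
\iint\Delta(u)^\beta\Delta(t)^\beta\prod_{i,j}(x+u_i-t_j)^\beta\,
\exp\Big(-\frac12\sum_i(x+u_i)^2-\frac12|t|^2\Big)\,du\,dt .
\end{equation}
The integral is over $0=u_0<u_1<\dots<u_{k-1}$ and $t_1<\dots<t_{N-k}$, and arguments are taken in $[0,\pi]$. For real $x$, a point $t_j$ with exactly $l$ of the points $x+u_i$ to its left contributes the phase $\omega^l$. Summing over all interleavings gives the series \eqref{eq:R}. So \eqref{eq:contour} equals $R_k(x)$ on $\R$, and by analyticity in the upper half-plane.

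Take $e^{-kx^2/2}x^{\beta k(N-k)}$ out of \eqref{eq:contour} and expand $e^{-|u|^2/2}\prod(1+(u_i-t_j)/x)^\beta$ by Taylor's formula. For large $m$ and $|x|\ge1$, the error at order $m$ is at most $|u|^m+|x|^{-m}$ times a polynomial in $|u|$ and $|t|$. In our sectors $\operatorname{Re}x$ is comparable to $|x|$, so this contributes a relative error $O(|x|^{-m})$. Terms of odd degree in $t$ integrate to zero. A term of degree $d$ in $u$, integrated against $\Delta(u)^\beta e^{-x\sum u_i}$, gives a multiple of $x^{1-n_k-d}$. This proves \eqref{eq:asymp}.

On the ray $\arg x=\pi/4$, the factors $e^{-kx^2/2}$ are distinct periodic exponentials in $|x|^2$. In a nontrivial combination, the terms with the largest power of $x$ therefore cannot cancel.
\end{proof}

Write $\cV_j=\Span(R_1,\dots,R_j)$. We define two \textbf{blocks} of indices, possibly empty, and a space $\cV_B$ for each block $B$.
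\begin{itemize}
\item If $N<q$, put $b=N$, $h=0$, $B_1=\{1,\dots,N\}$, $B_2=\emptyset$ and $\cV_{B_1}=\cV$.
\item If $N\ge q$, write $N=b+hq$ with $0\le b<q$. Put $B_1=\{1,\dots,b\}$ and $B_2=\{b+1,\dots,q-1\}$, with $\cV_{B_2}=\Span(R_k:k\in B_2)$ and $\cV_{B_1}=\cV_{q-1}/\cV_{B_2}$.
\end{itemize}

\begin{lem}\label{lem:parity}
The involution $\Pi$ has the following properties.
\begin{enumerate}
\item[(a)] It preserves $\cV_K$. If $N\ge q$, it also preserves $\cV_{q-1}$ and $\Span(R_{b+1},\dots,R_q)$.
\item[(b)] Its trace on $\cV_B$ is $0$ if $|B|$ is even. If $|B|$ is odd, the trace is $1$ for $B_1$ and $-1$ for $B_2$.
\item[(c)] Its matrix in the basis $R_1,\dots,R_K$ is $UL$, with $U$ invertible and upper triangular and $L$ lower unitriangular. For $1\le k<K$, we have $L_{k+1,k}\ne0$ exactly when $k+1\ne q$, and $U_{k,k+1}\ne0$ exactly when $k\ne b$.
\end{enumerate}
\end{lem}

\begin{proof}
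The map $\Pi$ reverses the coefficient sequence $(v_0,\dots,v_{N-1})$. This proves (a) and (b) for $N<q$.

Let $N\ge q$. By \eqref{eq:R}, $\cV_q$ consists of the series $P(X)/(1-X^q)$ with $\deg P<q$, that is, of the $q$-periodic sequences. Within it, $\cV_{q-1}$ consists of the sequences with sum zero over a period, and $\Span(R_{b+1},\dots,R_q)$ of those with $v_0=\dots=v_{b-1}=0$. Modulo $q$, the map $a\mapsto N-1-a$ reverses each of $\{0,\dots,b-1\}$ and $\{b,\dots,q-1\}$. The space $\cV_{B_1}$ is that of all functions on the first set, and $\cV_{B_2}$ is that of functions with sum zero on the second. This gives (a) and (b).

For (c), let $\bar R_k$ be defined by \eqref{eq:R} with $\omega^{-1}$ in place of $\omega$. Then $\bar R_1,\dots,\bar R_K$ also span $\cV_K$. Comparing power series gives $R_k=\sum_{j\ge k}L_{jk}\bar R_j$, with $L_{kk}=1$ and
\[
L_{k+1,k}\ =\ \sum_{l=1}^k(\omega^l-\omega^{-l})\ =\ \frac{2i\sin(\pi\kappa k)\sin(\pi\kappa(k+1))}{\sin\pi\kappa}.
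\]
Put $Y=\omega^a$. By the Gaussian binomial theorem, for $k\le K$ the $a$th coefficients of $R_k$ and of $\Pi\bar R_k$ are nonzero constants times
\[
Y\prod_{l=0}^{k-2}(Y-\omega^l)\qquad\text{and}\qquad Y\prod_{l=0}^{k-2}(Y-\omega^{N-1-l}),
\]
respectively. Hence $\Pi\bar R_k=\sum_{j\le k}U_{jk}R_j$ with $U_{kk}\ne0$. Comparing the next-to-leading coefficients in $Y$ shows that $U_{k,k+1}$ is a nonzero multiple of
\[
\sum_{l=0}^{k-1}(\omega^l-\omega^{N-1-l})\ =\ \frac{(1-\omega^{N-k})(1-\omega^k)}{1-\omega}.\qedhere
\]
\end{proof}

We now return to the sphere. To handle integer exponents by continuity, we introduce a parameter $\mu\ge\mu_0:=(n-1)/2$ and put $\nu_k(\mu)=\nu_k+\mu-\mu_0$. For $F\in\cV$, let $\Phi[F](z)$ be the vector with components $z^{-\mu}x^{1-k}F_k(x)$, where $x=\sqrt{2z}$. Then \eqref{eq:system} becomes
\begin{equation}\label{eq:zsystem}
z\Phi'\ =\ -(zT+\mu+A)\Phi,
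\end{equation}
where $(Tv)_k=kv_k-\kappa k(k+1)v_{k+1}$ and $(Av)_k=\frac12\big((k-1)v_k-(N-k+1)v_{k-1}\big)$. This is the Laplace transform of
\begin{equation}\label{eq:ssystem}
(s-T)G'(s)\ =\ (\mu-1+A)G(s).
\end{equation}
Since $T$ has the simple eigenvalues $1,\dots,N$, the system \eqref{eq:ssystem} is Fuchsian, with singular points $1,\dots,N,\infty$.

\begin{lem}\label{lem:pieces}
On the lower half-plane, \eqref{eq:ssystem} has a basis of solutions $E_1,\dots,E_N$, continuous in $\mu$, with the following properties.
\begin{enumerate}
\item[(a)] Near $k$, $E_k$ is $(s-k)^{\nu_k(\mu)-1}$ times a holomorphic vector whose first entry is nonzero at $k$. The residue of the system at $k$ has rank at most one and trace $\nu_k(\mu)-1$.
\item[(b)] For $\operatorname{Im}z>0$ we have $\int_k^{k-i\infty}e^{-zs}E_k(s)\,ds=\Phi[R_k](z)$.
\item[(c)] The first components $g_k$ of the $E_k$ are linearly independent. For $\mu=\mu_0$,
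\begin{equation}\label{eq:pieces}
g(s)\ =\ C_0\sum_{k\le K,\ k<s}c_k\,g_k(s-i0).
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Write $\nu=\nu_k(\mu)$. The expansion \eqref{eq:asymp} may be differentiated, so $\Phi[R_k]$ has an expansion in $0<\arg z<\pi$ as $e^{-kz}$ times descending powers of $z$. By \eqref{eq:zsystem}, its leading vector $v_0$ satisfies $Tv_0=kv_0$. The first entry of $v_0$ is then nonzero, because the superdiagonal of $T$ is. Since $n=n_k+n_{N-k}+\beta k(N-k)$, we obtain
\[
\Phi[R_k](z)\ \sim\ e^{-kz}\sum_{j\ge0}v_jz^{-\nu-j},
\]
with $v_j$ independent of $\mu$. Hence $E_k=\sum_jv_j(s-k)^{\nu+j-1}/\Gamma(\nu+j)$ is a formal solution of \eqref{eq:ssystem}. Formal solutions at a simple pole converge, so $|v_j|\le C^{j+1}j!$, and $E_k$ is continuous in $\mu$. We take $-\pi\le\arg(s-k)\le0$. The residue at $k$ has image in $\C v_0$ and multiplies $v_0$ by $\nu-1$. This proves (a). It follows that every solution is $O(|s-k|^{-1+\epsilon})$ near $k$ for some $\epsilon>0$.

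The integral in (b) solves \eqref{eq:zsystem}, since the boundary term $(s-T)E_k$ vanishes at $s=k$. By Watson's lemma it has the same expansion as $\Phi[R_k]$. The two are therefore equal, by the last part of Lemma \ref{lem:asymp}.

Moving the starting point of the integral in (b) changes it by an entire function of $z$. So if $\sum a_kg_k=0$, then $F=\sum a_kR_k$ is $O(|x|^{2\mu})$ at $0$. As $2\mu>N-1$, Lemma \ref{lem:system} gives $F=0$. Thus the $g_k$ are independent, and the $E_k$ form a basis.

Finally, for $0<\arg z<\pi/2$ we may rotate the path in (b) onto the lower side of $[k,\infty)$, because the singularities there are integrable. By Lemmas \ref{lem:laplace} and \ref{lem:asymp}, the two sides of \eqref{eq:pieces} have the same Laplace transform.
\end{proof}

We identify the solution space of \eqref{eq:ssystem} with $\cV$ by $E_k\leftrightarrow R_k$. Let $M_k$ denote continuation along a loop that approaches $k$ from the lower half-plane and circles it once counterclockwise.

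\begin{lem}\label{lem:monodromy}
Let $\mu=\mu_0$. There are linear forms $\ell_k$ on $\cV$ such that
\begin{equation}\label{eq:coxeter}
M_kv=v+\ell_k(v)R_k,\qquad M_kR_k=e^{2\pi i\nu_k}R_k,\qquad M_1M_2\cdots M_N=-e^{\pi in}\Pi .
\end{equation}
Every $M_k$ preserves the subspaces in Lemma \ref{lem:parity}(a), and $M_k$ is the identity on $\cV_K$ when $k>K$. For $1\le k<K$,
\begin{equation}\label{eq:links}
\ell_{k+1}(R_k)\ne0\iff k+1\ne q,\qquad\qquad \ell_k(R_{k+1})\ne0\iff k\ne b .
\end{equation}
\end{lem}

\begin{proof}
If $\nu_k(\mu)\notin\Z$, Lemma \ref{lem:pieces}(a) shows that there are $N-1$ independent solutions holomorphic at $k$. So the image of $M_k-1$ lies in $\C E_k$. By continuity this holds at $\mu_0$ as well. The eigenvalue of $E_k$ is read from its exponent.

For a solution $G$, let $\mathcal LG$ be the integral of $e^{-zs}G(s)$ from a point of the lower half-plane to $-i\infty$, taken modulo entire functions of $z$. Then $\mathcal LE_k=\Phi[R_k]$, and the proof of Lemma \ref{lem:pieces}(c) shows that $\mathcal L$ is injective. Continue $\mathcal LG$ once clockwise around $z=0$ by turning the path once counterclockwise around all the finite singular points. This replaces $G$ by $M_1\cdots M_NG$. The same continuation replaces $\Phi[F]$ by $e^{2\pi i\mu}\Phi[\Pi F]$. This proves \eqref{eq:coxeter}.

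Each $M_k$ changes only the $k$th coordinate of a vector. So if $v$ and $M_1\cdots M_Nv$ both lie in $\cV_j$, then $M_N,M_{N-1},\dots,M_{j+1}$ in turn fix $v$. The same argument for the inverse product applies to $\Span(R_{b+1},\dots,R_q)$ inside $\cV_q$. This proves the invariance statements.

Split the matrix $(\ell_k(R_j))_{k,j\le K}$ as $C_++C_-$, with $C_+$ strictly upper triangular and $C_-$ lower triangular. Updating the coordinates in the order $K,\dots,1$ gives
\[
M_1\cdots M_K\ =\ (1-C_+)^{-1}(1+C_-).
\]
Such a factorization is unique. With $D$ the diagonal part of $U$, Lemma \ref{lem:parity}(c) therefore gives $(1-C_+)^{-1}=UD^{-1}$ and $1+C_-=-e^{\pi in}DL$. This implies \eqref{eq:links}.
\end{proof}

From now on $\mu=\mu_0$, and $\cM$ is the group generated by the $M_k$ on $\cV_K$.

\section{Proof of Theorem \ref{thm:sing}}\label{sec:sing}

\noindent
By \eqref{eq:pieces}, $g$ is analytic away from $1,\dots,N$. Fix $k\le N$ and let $u=\sum_{j<k}c_jg_j$, which corresponds to a vector of $\cV_K$. Near $k$,
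\[
g(s)/C_0\ =\ u(s-i0)+c_k\,g_k(s)\mathbf 1_{s>k}.
\]
Continuation around $k$ changes $u$ by a multiple of $g_k$. For a suitable constant $a$, the function $u-ag_k$ (if $\nu_k\notin\Z$) or $u-ag_k\log(s-k)$ (if $\nu_k\in\Z$) is therefore single valued. It is $O(|s-k|^{-1+\epsilon})$, so it is holomorphic at $k$.

If $k>K$, then $c_k=0$, and $a=0$ by Lemma \ref{lem:monodromy}. Hence $g$ is analytic at $k$.

If $k\le K$, then $c_k\ne0$. For $\nu_k\notin\Z$, the coefficients of $g_k$ on the two sides of $k$ are $a$ and $a+c_k$, which are not both zero. For $\nu_k\in\Z$, either $a\ne0$ and a logarithm is present, or $a=0$ and the coefficient of $g_k$ jumps by $c_k$. Lemma \ref{lem:pieces}(a) and the change of variables \eqref{eq:g} now give \eqref{eq:local}.

It remains to treat $x=0$. Write $\lambda=(x,\dots,x)+\tau\theta$, where $\tau>0$ and $\theta$ is a unit vector with $\theta_1=0$. For $|x|<1/\sqrt N$, the equation $|\lambda|=1$ has the single positive root
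\[
\tau=J-x\sum_i\theta_i,\qquad J=\Big(1-Nx^2+x^2\Big(\sum_i\theta_i\Big)^2\Big)^{1/2}.
\]
Thus $f(x)$ is a constant multiple of $\int\tau^{n-2}J^{-1}|\Delta(\theta)|^\beta d\theta$, which is analytic near $0$. \hfill$\Box$

\section{Proof of Theorem \ref{thm:closed}}\label{sec:closed}

\noindent
We first reduce the theorem to group theory, and then to arithmetic of the numbers $\nu_k$. A group is \emph{virtually solvable} if it has a solvable subgroup of finite index. We use three classical facts.

\begin{enumerate}
\item All solutions of a Fuchsian equation are Liouvillian if and only if its monodromy group is virtually solvable. They are all algebraic if and only if that group is finite. This follows from Picard--Vessiot theory and Schlesinger's density theorem; see \cite[Chapters 1 and 5]{PS}.
\item In a finite primitive complex reflection group of rank at least $2$, every reflection has order at most $5$. In rank at least $3$, it has order at most $3$ \cite{ST}.
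\item If $m$ transpositions generate a transitive group on $\rho$ points and their product has $\gamma$ cycles, then $m\ge\rho+\gamma-2$. This follows from the Riemann--Hurwitz formula.
\end{enumerate}

Say that a block $B$ \textbf{passes} if the image of $\cM$ in $\mathrm{GL}(\cV_B)$ is virtually solvable. The substitution \eqref{eq:g} preserves the Liouvillian property, as does analytic continuation. By Lemma \ref{lem:pieces}(c), the pieces of $g$ span a copy of $\cV_K$. This space is monodromy invariant and has moderate growth at each singular point, so it is the solution space of a Fuchsian equation. If $q\ge2$, then by \eqref{eq:links} the continuations of $g_1$ span the subspace $\cV_{\min(N,q-1)}$.

Both spaces have invariant filtrations whose quotients are $\cV_{B_2}$, $\cV_{B_1}$ and at most one line. Elements acting trivially on all the quotients form a solvable normal subgroup. Fact (1) thus gives a dichotomy. If both blocks pass, every piece is Liouvillian. Otherwise $g_1$ is not, and neither is $f$ on $(1/\sqrt2,1)$.

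Let $M_\infty=-e^{\pi in}\Pi$. For a block $B$, let $d=|B|$ and let $\rho$ be the rank of $M_\infty-1$ on $\cV_B$. By Lemma \ref{lem:parity}(b),
\begin{equation}\label{eq:rank}
\rho=\begin{cases}
d&\text{if }n\notin\Z,\\
\lfloor d/2\rfloor&\text{if $B=B_1$ and $n$ is odd, or $B=B_2$ and $n$ is even},\\
\lceil d/2\rceil&\text{otherwise}.
\end{cases}
\end{equation}
Congruences involving the $\nu_k$ are always modulo $1$.

\begin{lem}\label{lem:test}
Let $B$ be a block, and let $k$ range over $B$.
\begin{enumerate}
\item[(a)] If $\rho\le1$, or if $d=2$ and some $\nu_k\equiv\frac12$, then $B$ passes.
\item[(b)] If $d\ge2$ and some $\nu_k$ is an integer, then $B$ does not pass.
\item[(c)] If $\rho\ge2$ and $B$ passes, then one of the following holds.
\begin{itemize}
\item[(P)] Every $\nu_k$ is rational with denominator at most $5$, and at most $3$ if $\rho\ge3$.
\item[(I)] The number of $k$ with $\nu_k\equiv\frac12$ is at least $2\rho-2$ if $n\in\Z$, and equals $d$ if $n\notin\Z$ and $d\ge3$.
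\end{itemize}
\end{enumerate}
\end{lem}

\begin{proof}
Only the $M_k$ with $k\in B$ act nontrivially on $\cV_B$, and their product is $M_\infty$. Each changes a different coordinate, so the fixed space $\cV^0$ of $M_\infty$ is their common fixed space. Put $W=\cV_B/\cV^0$, of dimension $\rho$, and let $H$ be the image of $\cM$ in $\mathrm{GL}(W)$. The block passes exactly when $H$ is virtually solvable.

If $\rho\le1$, then $H$ is abelian. If $d=2$ and $\nu_k\equiv\frac12$, then $M_k$ and $M_\infty$ both have trace zero on $\cV_B$. Modulo scalars they are involutions generating the group, which is therefore solvable. This proves (a).

Now let $d\ge2$ and suppose that $B$ passes. An invariant subspace not contained in $\cV^0$ contains some $R_k$, and hence all of them by \eqref{eq:links}. So $H$ is irreducible. Also by \eqref{eq:links}, each $M_k-1$ has rank exactly one on $W$. The identity component $H^0$ of the Zariski closure of $H$ is connected, solvable and normalized by $H$. By the theorems of Clifford and Lie--Kolchin, it is diagonalizable. Hence $H$ contains no nontrivial unipotent element, which proves (b).

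Suppose $\rho\ge2$. If $H^0$ is not scalar, its weight spaces show that $H$ is imprimitive. If it is scalar, then $H$ is finite modulo scalars. In that case some power of each $M_k$ is a scalar with eigenvalue $1$, so the determinants form a finite group and $H$ is finite. Thus $H$ is either finite and primitive, which gives (P) by fact (2), or imprimitive.

In the imprimitive case some generator moves a summand of $W$. Since $M_k-1$ has rank one, the summands are lines, and each generator preserves all of them or exchanges exactly two. A generator exchanging two lines has eigenvalue $-1$, so that $\nu_k\equiv\frac12$. If $n\in\Z$, then $M_\infty=-1$ on $W$, and its permutation of the lines has $\rho$ cycles. If $n\notin\Z$ and $d\ge3$, that permutation has at least two cycles, because $M_\infty^2$ is scalar. Fact (3) now gives (I).
\end{proof}

It remains to decide when both blocks pass. By \eqref{eq:nu},
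\begin{equation}\label{eq:numod}
\nu_k\ \equiv\ \kappa k(k-1)+\kappa\binom{N-k}2+\frac{N-k}2 .
\end{equation}
The second difference in $k$ is $3\kappa$. For finite $q$, the number $n_{j+q}-n_j=q+p(2j+q-1)$ is an odd integer. So replacing $N$ by $N+q$ adds $\frac12$ to each $\nu_k$ and an odd integer to $n$. In particular, $n\in\Z$ exactly when $\kappa b(b-1)\in\Z$, and for $b\ge2$,
\begin{equation}\label{eq:ends}
\nu_b\equiv\kappa b(b-1)+\frac h2,\qquad \nu_{b-1}\equiv\kappa(b-1)(b-2)+\frac{h+1}2 .
\end{equation}

\medskip\noindent\emph{Case 1: $n\notin\Z$.} Here $b\ge2$ and $q\ge3$. If a block of size at least $3$ passes, then by Lemma \ref{lem:test} each of its $\nu_k$ is congruent to $\frac13$, $\frac12$ or $\frac23$. Then $3\kappa\in\frac16\Z$, and $q\in\{6,9,18\}$ because $q>3$.

Suppose that $b\ge3$ and $B_1$ passes. The numbers $\kappa b(b-1)$ and $\kappa(b-1)(b-2)$ lie in $\frac19\Z$, and the first is not an integer. So \eqref{eq:ends} forces $h$ to be even, $\kappa b(b-1)\equiv\pm\frac13$, and $\kappa(b-1)(b-2)\in\Z$. If $9\mid q$, the last condition gives $b\equiv1,2\pmod 9$, which contradicts the second. If $q=6$, then $b=5$, and $\nu_3\equiv\kappa$ has denominator $6$. This is again a contradiction.

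So we need $b=2$, and then $N>q$ because $N\ge3$. Since $\nu_1\equiv(h+1)/2$, the block $B_1$ passes exactly when $h$ is even. The block $B_2$ has size $q-3$, and for even $h$ its exponents begin
\[
\nu_3\equiv7\kappa+\tfrac12,\qquad\nu_4\equiv15\kappa,\qquad\nu_5\equiv26\kappa+\tfrac12 .
\]
It passes for $q=3,4$, since then $\rho\le1$. It fails for $q=5$ because $\nu_4\in\Z$, for $q=6$ because $\nu_5$ has denominator $6$, and for $q=9,18$ because $9$ divides the denominator of $\nu_3$. This case contributes $q\in\{3,4\}$ with $N\equiv2\pmod{2q}$.

\medskip\noindent\emph{Case 2: $n\in\Z$ and $q\le6$.} Whenever $n\in\Z$ and $b\ge2$, \eqref{eq:ends} and Lemma \ref{lem:test}(b) force $h$ to be odd. In particular, we may assume $N\ge q$ here and in Case 3.

By \eqref{eq:rank}, blocks of size at most $2$ pass. This settles $q\le2$, and $q=3$ with $N\equiv0,1\pmod 3$. The table lists the remaining classes, using \eqref{eq:rank} and \eqref{eq:numod}. Where denominators are shown, they are those of the $\nu_k$ with $k\in B_2$; in those rows $\rho\ge2$ and neither (P) nor (I) holds.
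\[
\begin{array}{c|c|l|c}
q&N\bmod 2q&\text{reason}&\text{both pass}\\\hline
4&1,\ 5&|B_1|=1,\ |B_2|=2&\text{yes}\\
4&0&|B_2|=3,\ n\text{ even}&\text{yes}\\
4&4&\nu_3\in\Z&\text{no}\\\hline
5&6&|B_1|=1,\ |B_2|=3,\ n\text{ even}&\text{yes}\\
5&0&\nu_2\in\Z&\text{no}\\
5&1&n\text{ odd, denominators }10,5,10&\text{no}\\
5&5&\text{denominators }5,2,5,10&\text{no}\\\hline
6&9&|B_1|=3,\ |B_2|=2,\ n\text{ odd}&\text{yes}\\
6&0&\text{denominators }3,6,2,3,3&\text{no}\\
6&1&\nu_2\in\Z&\text{no}\\
6&6,\ 7,\ 10&\nu_3\in\Z&\text{no}
\end{array}
\]

\medskip\noindent\emph{Case 3: $n\in\Z$ and $q\ge7$.} We suppose that both blocks pass and derive a contradiction.

First, a block of size at least $6$ cannot satisfy (P). If it did, then $\rho\ge3$, so $\nu_k\equiv\frac12+\frac{a_k}6$ with $a_k\in\{0,\pm1\}$, and $q\in\{9,18\}$. For $q=18$, the second differences of $a_k$ lie in $[-4,4]$ and are congruent to $p\equiv\pm1$ modulo $6$. They are therefore all $1$ or all $-1$. This gives $|a_k-a_{k+2}-a_{k+3}+a_{k+5}|=6$, which is impossible. For $q=9$, we have $\nu_{k+1}-\nu_k\in\frac12+\frac19\Z$, so every second exponent is congruent to $\frac12$. A second difference with step $2$ then gives $12\kappa\in\Z$, which is false.

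Such a block therefore satisfies (I). Call $k$ \emph{bad} if $2\nu_k\notin\Z$. By (I) and \eqref{eq:rank},
\begin{equation}\label{eq:bad}
\text{a block of size at least $6$ has at most $3$ bad indices.}
\end{equation}

We count the bad indices. By \eqref{eq:numod}, $k$ is bad unless $q\mid k(3k-2b-1)$. Modulo each prime power $l^e$ exactly dividing $q$, we have $b\equiv0$ or $b\equiv1$, and the congruence reads $k(3k-1)\equiv0$ or $3k(k-1)\equiv0$. For $l\ne3$ it has two solutions. For $l=3$ it has one solution if $b\equiv0$; if $b\equiv1$, it has three when $e=1$ and six when $e\ge2$. Some $l^e$ is at least $4$, so at least $q/3$ residues are bad. All of them lie in $B_1\cup B_2$.

Suppose $b\le1$, so that all bad indices lie in $B_2$. If $(q,b)=(7,1)$, all five exponents in $B_2$ have denominator divisible by $7$, which violates both (P) and (I). Otherwise $|B_2|\ge6$, and \eqref{eq:bad} gives $q\le9$. The numbers of bad indices are $5$ for $q=7$, $6$ for $q=8$, and $8$ for $(q,b)=(9,0)$. This leaves $(9,1)$, where one of $\nu_3,\nu_4$ is an integer, contrary to Lemma \ref{lem:test}(b).

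Suppose $b\ge2$. Since $q\mid b(b-1)$, $q$ is not a prime power, so $q=10$ or $q\ge12$. If $q\ge12$, one block has size at least $6$. By \eqref{eq:bad} there are then at most $3+5$ bad indices, and so $q\le24$. For $q=12,14,15,18,20,21,22,24$, the count above gives at least $6,10,9,6,16,15,18,18$ bad indices. For $q=12,18$ it gives at least $10$ unless $b\equiv1\pmod 3$. Only
\[
(q,b)\ =\ (10,5),\quad(10,6),\quad(12,4),\quad(18,10)
\]
remain. As $h$ is odd, \eqref{eq:numod} shows that $\nu_7$, $\nu_1$, $\nu_7$, $\nu_1$, respectively, is an integer. This contradicts Lemma \ref{lem:test}(b).

The classes found in Cases 1 and 2 are exactly those in \eqref{eq:list}. \hfill$\Box$

\section{Proof of Theorem \ref{thm:alg}}\label{sec:alg}

\noindent
We may assume that $(q,N)$ appears in \eqref{eq:list}. Then $n$ and the $\nu_k$ are rational, and by fact (1) all pieces are algebraic exactly when $\cM$ is finite. We regard the $\ell_k$ as forms on $\cV_K$.

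A finite group preserves a positive definite Hermitian form, for which
\[
\ell_k(v)\ =\ (e^{2\pi i\nu_k}-1)\,\frac{\langle v,R_k\rangle}{\langle R_k,R_k\rangle}.
\]
So finiteness has three consequences.
\begin{enumerate}
\item[(i)] If $\nu_k\in\Z$, then $\ell_k=0$.
\item[(ii)] If $\ell_{k+1}(R_k)\ne0$ and $\ell_k(R_{k+1})=0$, then $\nu_k\in\Z$.
\item[(iii)] If some block has size $d\ge2$, then $n\notin\Z$.
\end{enumerate}
For (iii), note that the matrix $(\ell_k(R_j))$ of the block is an invertible diagonal matrix times a Gram matrix. Hence $\rho=d$, and \eqref{eq:rank} applies.

If $q=1$, then $\cM$ is generated by a root of unity and is finite.

If $q=2$, then $\ell_2(R_1)=0$. For odd $N$ we also have $\ell_1(R_2)=0$, so $\cM$ is diagonal and finite. For $N\equiv2\pmod 4$ we have $\nu_1\equiv\frac12$ and $\nu_2\equiv0$, so $M_2=1$ and $\cM$ has order two. For $4\mid N$ we have $\nu_1\equiv0$ and $\ell_1(R_2)\ne0$, so $\cM$ is infinite by (i).

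Let $q\ge3$ and $n\in\Z$. By (iii), finiteness requires $q=3$ and $b=1$. By (ii) and \eqref{eq:links} it also requires $\nu_1\in\Z$, that is, $N\equiv1\pmod 6$. Conversely, for such $N$ we have $(\nu_1,\nu_2,\nu_3)\equiv(0,\frac12,0)$. The invariance of $\Span(R_2,R_3)$ and of $\cV_2$ then gives $\ell_1=\ell_3=0$, so $\cM$ has order two.

Finally let $n\notin\Z$, so that $q\in\{3,4\}$ and $N\equiv2\pmod{2q}$. If $q=4$, then (ii) fails at $k=2$, because $\nu_2\equiv\frac12$. If $q=3$, then $\cV_3$ is the direct sum of the invariant subspaces $\cV_2$ and $\C R_3$. On $\cV_2$, the generators $M_1$ and $M_\infty$ are involutions modulo scalars, and $M_1^{-1}M_\infty=M_2$ has order three. So the image is finite modulo scalars. The determinants of the generators on both summands are roots of unity, and hence $\cM$ is finite. \hfill$\Box$

\section{Examples}\label{sec:examples}

\noindent
We close with some explicit cases, still with $r=1$. For $\beta=2$ we have $K=1$ and $\nu_1-1=(N^2-2N-1)/2$, in agreement with \eqref{eq:KM}. For $N=2$ the density is proportional to
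\[
\frac{|x-\sqrt{1-x^2}|^\beta+|x+\sqrt{1-x^2}|^\beta}{\sqrt{1-x^2}} .
\]
This is elementary for every $\beta$, so the hypothesis $N\ge3$ in Theorem \ref{thm:closed} is needed.

The simplest fractional case in \eqref{eq:list} is $\beta=2/3$, $N=3$, where $\mu_0=2$ and $\nu_1=4/3$. The vector $J=E_1''$ solves \eqref{eq:ssystem} with $\mu$ replaced by $0$:
\[
\big((s-1)J_1+\tfrac23J_2\big)'=0,\qquad (s-2)J_2'+2J_3'=-\tfrac12J_2-J_1,\qquad (s-3)J_3'=-\tfrac12J_2 .
\]
Its expansion at $s=1$ contains no integer powers, so $J_2=-\frac32(s-1)J_1$. Eliminating $J_3'$ leaves a first order equation, which gives
\[
g''(s)\ =\ C\,(3-s)(s-1)^{-5/3}(2-s)^{-5/6}\qquad(1<s<2).
\]
For the same $\beta$, the outermost piece has no Liouvillian expression when $N=5$, while every piece is algebraic when $N=7$ or $N=8$.

Lastly, the interval in the negative part of Theorem \ref{thm:closed} cannot be replaced by an arbitrary one. If $n$ is an odd integer, then $M_\infty=\Pi$ fixes $\sum_aI_a$, and hence so does every $M_k$. The piece of $g$ on $(K,\infty)$ then extends to an entire function of polynomial growth, and so is a polynomial. By \eqref{eq:g} and the analyticity of $f$ at $0$, the density is a polynomial on $|x|<1/\sqrt K$, however large $q$ is.

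\end{document}
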